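# Finite reduction theorems and an algorithm for linear programming in measure spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program in measure spaces (LPM) has infinitely many variables and infinitely many constraints. We ask whether a fixed number of constraints determines its value, whatever bounded measurable right-hand side is given. Suppose that the problem is posed on a cube of any dimension, satisfies a Slater condition, and has a kernel that is $C^\infty$ in the primal variable. We prove that the answer is yes for an open dense set of positive $C^\infty$ objectives, and that the number of atoms of the optimal measures is then bounded too. The corresponding statement for $C^r$ objectives fails for every even $r\ge2$. For the kernel and objective in the numerical examples of Wen and Wu, the best bounds are five constraints and three atoms. Finite bounds also yield a sampling algorithm with subproblems of fixed size.

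**Key words:** atomic measures, extreme points, Helly number, linear programming in measure spaces

## 1. Introduction

Let $X:=[0,1]^d$, and let $Y$ be a compact metric space with a probability measure $m$ of full support. Write $M^+(X)$ for the finite nonnegative Borel measures on $X$. For a kernel $\phi\in C(X\times Y)$, put $\phi(\mu,y):=\int\phi(x,y)\,d\mu(x)$ and $\phi(x,\lambda):=\int\phi(x,y)\,d\lambda(y)$. Given $h\in C(X)$ and bounded Borel densities $f^*,g^*$ on $Y$, we consider

$$
\begin{array}{lll}
\text{LPM:}&\text{minimize}&\langle\mu,h\rangle:=\int_Xh\,d\mu\\
&\text{subject to}&\mu\in M^+(X)\ \text{ and }\ \phi(\mu,y)g^*(y)\ge f^*(y)\ \text{ a.e. in }Y.
\end{array}
$$

This problem goes back to Lai and Wu (1994) [12]. Wen and Wu (2004) [19] replace $f^*$ by step functions with more and more pieces, and apply a cutting plane method that keeps all its constraints. For simple measurable $f^*$ they obtain convergence without a rate. In their examples $f^*$ has infinitely many jumps, yet every reported solution has two or three atoms. This suggests a question. *For a fixed kernel and objective, are the number of atoms and the number of constraints needed to determine the value bounded independently of the densities?*

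Such bounds are classical when one side of the problem is finite dimensional. Borwein (1981) [3] reduces regular semi-infinite programs in $n$ variables to $n$ constraints. Finitely many moment constraints give finitely atomic extreme points; see Karlin and Studden (1966) [10] and Henrion, Kružík and Weis (2026) [9]. Bernard and Contreras (2008) [1] bound the number of ergodic minimizing measures, for a generic potential, uniformly over a finite dimensional family of Lagrangians. Each of these bounds grows with a dimension that is infinite for LPM.

With both sides infinite, Lai and Wu (1992) [11] study the extreme points of the general capacity problem. For particular analytic kernels in one variable, atoms can be controlled through the zeros of a dual function, as in Smith (1971) [17] and Polyanskiy and Wu (2020) [16]. That argument does not extend directly to smooth kernels or to several variables, where zeros need not be isolated. The sampling bounds of Mohajerin Esfahani et al. (2018) [14] for infinite linear programs depend on the dimension of an approximating subspace. We know of no earlier bound on the number of constraints for general smooth kernels that is uniform in the right-hand side.

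In Section 2 we prove such a bound, under a Slater condition, for an open dense set of positive smooth objectives (Theorem 2.7). That bound is not explicit. Section 3 derives an algorithm for measurable densities. In Section 4 we find the exact bounds for the examples of [19] (Theorem 4.2), and we show that Theorem 2.7 fails in $C^r$ for even $r\ge 2$.

## 2. Conditions for the finite reduction of LPM

We assume throughout that $h>0$, and that $\bar\mu\in M^+(X)$ is a fixed measure with

$$\inf_{y\in Y}\phi(\bar\mu,y)g^*(y)>0.\tag{1}$$

This is the Slater condition of [19, Theorem 3.6]. Define

$$\psi(x,y):=\frac{\phi(x,y)}{\phi(\bar\mu,y)},\qquad f(y):=\frac{f^*(y)}{g^*(y)\phi(\bar\mu,y)},\qquad \bar f(y):=\lim_{\varepsilon\downarrow0}\ \operatorname*{ess\,sup}_{B(y,\varepsilon)}f .$$

Then $\psi$ is continuous and $\psi(\bar\mu,\cdot)=1$. The function $\bar f$ is bounded and upper semicontinuous, and $f\le\bar f$ a.e. Hence $\mu$ is feasible exactly when $\psi(\mu,\cdot)\ge\bar f$ everywhere on $Y$. These pointwise inequalities are the constraints that we count.

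For a compact $S\subseteq Y$ and a bounded upper semicontinuous $b$ on $S$, consider

$$\mathrm P(b,S):\quad\text{minimize }\langle\mu,h\rangle\quad\text{subject to }\mu\in M^+(X),\ \ \psi(\mu,\cdot)\ge b\text{ on }S.$$

Let $V(b,S)$ be its value. Large multiples of $\bar\mu$ are feasible and $h>0$, so the optimal set is nonempty and weak* compact. LPM is $\mathrm P(\bar f,Y)$. We introduce two numbers, either of which may be infinite.

- The *Helly number* $H(h)$ is the least $k$ such that every pair $(b,S)$ admits $T\subseteq S$ with $|T|\le k$ and $V(b,T)=V(b,S)$.
- The *atom number* $\alpha(h)$ is the supremum of $|\operatorname{supp}\mu|$ over all optimal solutions of all problems $\mathrm P(b,S)$.

They depend only on $\psi$ and $h$, so they apply to all densities satisfying (1) at once. Put

$$F_\lambda:=h-\psi(\cdot,\lambda),\qquad D:=\{\lambda\in M^+(Y):F_\lambda\ge0\text{ on }X\}.$$

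Integration against $\bar\mu$ gives $\lambda(Y)\le\langle\bar\mu,h\rangle$ on $D$, so $D$ is weak* compact. For $\lambda$ supported in $S$ we have

$$\langle\mu,h\rangle-\int b\,d\lambda=\int F_\lambda\,d\mu+\int\big(\psi(\mu,\cdot)-b\big)\,d\lambda.\tag{2}$$

**LEMMA 2.1.** *We have $V(b,S)=\max\{\int b\,d\lambda:\lambda\in D,\ \operatorname{supp}\lambda\subseteq S\}$, and the maximum is attained at an extreme point of $D$.*

*Proof.* Let $L(\mu,\lambda):=\int F_\lambda\,d\mu+\int b\,d\lambda$, for $\mu\in M^+(X)$ and $\lambda\in M^+(S)$ with $\lambda(S)\le\langle\bar\mu,h\rangle$. This function is affine in each variable and upper semicontinuous in $\lambda$, which ranges over a compact convex set. Fan's minimax theorem [6] gives $\inf_\mu\max_\lambda L=\max_\lambda\inf_\mu L$.

With $t:=\max_S(b-\psi(\mu,\cdot))_+$, the number $\max_\lambda L$ is the cost of the feasible measure $\mu+t\bar\mu$. So the left side is $V(b,S)$. On the right, $\inf_\mu L$ equals $\int b\,d\lambda$ for $\lambda\in D$ and $-\infty$ otherwise. The maximizers form a compact face of $D$, which contains an extreme point. ∎

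**PROPOSITION 2.2.** *We have*

$$H(h)=\sup_{\lambda\in\operatorname{ext}D}|\operatorname{supp}\lambda|,\qquad\alpha(h)=\sup_{\lambda\in D}|\{x:F_\lambda(x)=0\}|.$$

*If $H(h)>k$, then some $b\in C(Y)$ satisfies $V(b,Y)>\sup_{|T|\le k}V(b,T)$.*

*Proof.* If $\lambda$ is the extreme point in Lemma 2.1, then $V(b,\operatorname{supp}\lambda)=V(b,S)$. This bounds $H(h)$ from above.

Conversely, let $D_k$ be the compact set of members of $D$ with at most $k$ support points. By Milman's converse to the Krein–Milman theorem, an extreme point of $D$ outside $D_k$ is outside the closed convex hull of $D_k$. Some $b\in C(Y)$ strictly separates it from that hull. Lemma 2.1 then gives the strict inequality, and hence $H(h)>k$.

By (2), an optimal $\mu$ is supported in the zero set of $F_\lambda$ for any maximizing $\lambda$. Conversely, if $\lambda\in D$ and $\mu$ is supported in this zero set, then (2) shows that $\mu$ solves $\mathrm P(\psi(\mu,\cdot),Y)$. ∎

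For the rest of this section, let $h\in C^\infty(X)$ and assume the following.

**Condition (S):** Every $x$-derivative of $\phi$ exists and is continuous on $X\times Y$.

We give $C^\infty(X)$ the topology of the $C^k$ norms $\|\cdot\|_k$. For smooth $F\ge0$, define the ideal

$$I(F):=\{v\in C^\infty(X):|v|\le CF\text{ for some constant }C\},$$

and put $e(F):=\dim C^\infty(X)/I(F)$. If $d=1$ and $F\not\equiv0$ is analytic, then $e(F)$ is at most the number of zeros of $F$ in $X$, counted with multiplicity. The next proof adapts the familiar counting argument for extreme nonnegative polynomials [10].

**PROPOSITION 2.3.** *Both $H(h)$ and $\alpha(h)$ are at most $\sup_{\lambda\in D}e(F_\lambda)$.*

*Proof.* Evaluations at distinct zeros of $F_\lambda$ are independent functionals that vanish on $I(F_\lambda)$. This bounds $\alpha(h)$.

Suppose that $\lambda\in D$ has more than $e:=e(F_\lambda)$ support points. Choose disjoint Borel sets $B_0,\dots,B_e$ of positive $\lambda$-measure. Some nonzero $\sigma=\sum c_j\lambda|_{B_j}$ satisfies $\psi(\cdot,\sigma)\in I(F_\lambda)$. Then $\lambda\pm\varepsilon\sigma\in D$ for small $\varepsilon$, so $\lambda$ is not extreme. ∎

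We must now bound $e$ on the whole family $\{F_\lambda\}$, which in general is infinite dimensional. For a formal series $T\in\mathbb R[[z_1,\dots,z_d]]$, put

$$\mathfrak l(T):=(z_1\partial_1T,\dots,z_d\partial_dT),\qquad\ell(T):=\dim\mathbb R[[z]]/\mathfrak l(T).$$

We say that $F\in C^\infty(X)$ is *of finite type* if its Taylor series at every point of $X$ has $\ell<\infty$.

Let $\mathfrak m:=(z_1,\dots,z_d)$, let $J^k$ be the space of polynomials of degree at most $k$, and set

$$\Sigma_k:=\{P\in J^k:\dim\mathbb R[[z]]/(\mathfrak l(P)+\mathfrak m^{k+1})>k\}.$$

This set is algebraic, since it is defined by a rank condition. Moreover,

$$\ell(T)\le k\iff\text{the $k$-jet of $T$ is not in }\Sigma_k.\tag{3}$$

Indeed, $\mathfrak l(T)+\mathfrak m^{k+1}$ depends only on the $k$-jet. If its codimension is at most $k$, then $\mathfrak l(T)+\mathfrak m^j=\mathfrak l(T)+\mathfrak m^{j+1}$ for some $j\le k$. Nakayama's lemma gives $\mathfrak m^j\subseteq\mathfrak l(T)$, so $\ell(T)\le k$. The other implication is immediate.

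The following lemma is Tougeron's infinite codimension argument [18], applied to $\mathfrak l$.

**LEMMA 2.4.** *The codimension of $\Sigma_k$ in $J^k$ tends to infinity.*

*Proof.* It suffices to treat the complex sets defined in the same way. For $l\ge k$, let $\pi:J^l\to J^k$ be truncation. By (3), $\Sigma_l\subseteq\pi^{-1}(\Sigma_k)$, so the codimensions are nondecreasing.

Take $l:=(k+1)^d$. For $P\in J^k$, let $T:=P+\sum_i z_i^{k+1}$. Then $z_i\partial_iT$ equals $(k+1)z_i^{k+1}$ plus terms of lower degree. Modulo these elements, every polynomial reduces to a combination of the $l$ monomials whose exponents are all at most $k$. Thus $T\notin\Sigma_l$.

Consequently, for each irreducible component $W$ of $\Sigma_k$, the set $\Sigma_l$ meets the irreducible set $\pi^{-1}(W)$ in a proper algebraic subset. Hence $\operatorname{codim}\Sigma_l>\operatorname{codim}\Sigma_k$. ∎

Transversality alone treats finite dimensional families. To treat an infinite dimensional one, we add a rapid oscillation that dominates all its members in a long range of Taylor coefficients. A simpler use of rapid oscillations shows that nowhere analytic functions are generic (cf. [15]).

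**LEMMA 2.5.** *Let $\mathcal K\subset C^\infty(X)$ be bounded in every $C^k$ norm. For every $r\in\mathbb N$ and $\varepsilon>0$, there is $v\in C^\infty(X)$ with $\|v\|_r<\varepsilon$ such that $v+u$ is of finite type for all $u\in\mathcal K$.*

*Proof.* Choose $k>r$ with $\operatorname{codim}\Sigma_k>\dim J^r+d$. Let $E$ be the span of the monomials of degrees $r+1,\dots,k$, and let $\operatorname{pr}:J^k\to E$ delete the lower terms. Let $Z$ be the closure of $\operatorname{pr}\Sigma_k$.

Projection and closure preserve semialgebraic sets and do not increase their dimension [2, Chapter 2]. Hence $Z$ is a finite union of submanifolds of $E$ of codimension greater than $d$.

Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $k$ in each variable. Their $k$-jets $j^k_wq$ at any point $w$ fill $J^k$. Therefore

$$\mathbb R^d\times\mathcal T\to E,\qquad(w,q)\mapsto\operatorname{pr}j^k_wq$$

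is a submersion. The preimage of $Z$ is a finite union of manifolds of dimension less than $\dim\mathcal T$, so its projection to $\mathcal T$ is a null set. Choose $q$ outside that projection. By periodicity, there is $\eta>0$ with

$$\operatorname{dist}(\operatorname{pr}j^k_wq,Z)\ge\eta\quad\text{for all }w\in\mathbb R^d.\tag{4}$$

Put $v(x):=R^{-r-1/2}q(Rx)$. Then $\|v\|_r\to0$ as $R\to\infty$. For $x\in X$ and $u\in\mathcal K$,

$$R^{r+1/2}(v+u)(x+z/R)=q(Rx+z)+R^{r+1/2}u(x+z/R).$$

The Taylor coefficients of the last term in degrees $r+1,\dots,k$ are $O(R^{-1/2})$, uniformly in $x$ and $u$. By (4), for large $R$ the $k$-jet of the left side is outside $\Sigma_k$, however large its lower coefficients are. The number $\ell$ is unchanged by dilation and by multiplication with a nonzero constant, so (3) completes the proof. ∎

**LEMMA 2.6.** *Let $F_0$ be of finite type. There are a neighbourhood $\mathcal U$ of $F_0$ in $C^\infty(X)$ and an integer $N$ such that every $F\in\mathcal U$ is of finite type, and $e(F)\le N$ for every nonnegative $F\in\mathcal U$.*

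*Proof.* The sets $\{x:j_x^kF_0\notin\Sigma_k\}$ are open, increase with $k$, and cover $X$. So one of them equals $X$. Since $\Sigma_k$ is closed, every $F$ near $F_0$ is of finite type.

Let $\delta_i:=x_i(1-x_i)$ and $W_i(F):=(\delta_i\partial_iF)^2$. Let $\mathfrak a(F)$ be the ideal of $C^\infty(X)$ generated by $W_1(F),\dots,W_d(F)$. We proceed in three steps.

(a) *If $F\ge0$, then $\mathfrak a(F)\subseteq I(F)$.* This is a form of Glaeser's inequality. For $|s|\le1$, moving $x_i$ by $s\delta_i$ keeps $x$ in $X$. Taylor's formula therefore gives

$$0\le F(x)+s\delta_i\partial_iF(x)+Cs^2.$$

Take $s=\pm c\sqrt{F(x)}$ with a small fixed $c$, or let $s\to0$ if $F(x)=0$. We obtain $W_i(F)\le C'F$.

(b) *If $F$ is of finite type, then $\mathfrak a(F)$ contains nonconstant polynomials $p_1(x_1),\dots,p_d(x_d)$ with all roots in $[0,1]$.* Fix $\xi\in X$ and write $z=x-\xi$. The Taylor series of $\delta_i$ divides $z_i$. Hence the formal ideal generated by the $\delta_i\partial_iF$ contains a power of $\mathfrak m$. Its $(d+1)$-st power lies in the formal ideal generated by the $W_i(F)$, so the latter contains some $\mathfrak m^k$.

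In the ring of smooth germs on $X$ at $\xi$, the maximal ideal $\mathfrak n$ is generated by the $z_i$. By Taylor's formula, germs with zero $k$-jet belong to $\mathfrak n^{k+1}$. Thus $\mathfrak n^k\subseteq\mathfrak a(F)+\mathfrak n^{k+1}$ in this ring. By Nakayama's lemma, each $(x_i-\xi_i)^k$ is a smooth combination of the $W_j(F)$ near $\xi$.

Cover $X$ by finitely many such neighbourhoods, and let $p_i$ be the product of the corresponding powers. A partition of unity gives $p_i\in\mathfrak a(F)$.

(c) *The codimension of $\mathfrak a(F)$ is bounded near $F_0$.* Let $\chi_1(x_1),\dots,\chi_d(x_d)$ be polynomials with all roots in $[0,1]$, and let $\Pi$ be tensor product Hermite interpolation at those roots. Newton's formula shows that $u-\Pi u\in(\chi_1,\dots,\chi_d)$ for smooth $u$. If every $\chi_i$ has degree $n+1$, it also bounds the coefficients of $\Pi u$ by $C_n\|u\|_{dn}$, uniformly in the roots.

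By (b), for $F$ of finite type the algebra $Q:=C^\infty(X)/\mathfrak a(F)$ is therefore finite dimensional and generated by the $x_i$.

Now let $p_i=\sum_jc_{ij}W_j(F_0)$ be the polynomials given by (b) for $F_0$. Put

$$N:=\prod_i\deg p_i,\qquad G_i:=\sum_jc_{ij}W_j(F)\in\mathfrak a(F).$$

Let $\mathcal P$ be the space of polynomials of degree at most $N$ in each variable. The products $x^\gamma p_i$ that belong to $\mathcal P$ span a subspace of codimension $N$. Fix a basis of that subspace consisting of such products.

Suppose that $\dim Q>N$. The multiplications by the $x_i$ on $Q$ commute and have eigenvalues in $[0,1]$, so they can be triangularized simultaneously. Their common invariant subspaces are ideals. Thus $Q$ has a quotient algebra $Q'$ of dimension $N+1$.

Let $\chi_i$ be the characteristic polynomial of $x_i$ on $Q'$, and let $\Pi:C^\infty(X)\to\mathcal P$ be the corresponding interpolation. By the Cayley–Hamilton theorem, the quotient map $\kappa:C^\infty(X)\to Q'$ satisfies $\kappa=\kappa\Pi$. In particular, $\kappa(\mathcal P)=Q'$.

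For each basis element $x^\gamma p_i$, the polynomial

$$\Pi(x^\gamma G_i)=x^\gamma p_i+\Pi\big(x^\gamma(G_i-p_i)\big)$$

lies in $\ker\kappa$. These polynomials are independent once $\|F-F_0\|_{dN+1}$ is below a threshold that does not depend on the roots of the $\chi_i$. Then $\dim Q'\le N$, a contradiction. So $\dim Q\le N$, and (a) gives $e(F)\le N$ when $F\ge0$. ∎

**THEOREM 2.7.** *Assume (1) and Condition (S). There is an open dense subset $\mathcal G$ of $\{h\in C^\infty(X):h>0\}$, depending only on $\phi$ and $\bar\mu$, on which $H$ and $\alpha$ are finite and locally bounded.*

*In particular, each $h\in\mathcal G$ has an integer $N$ such that, for all bounded Borel densities $f^*,g^*$ satisfying (1):*

*(i) every optimal solution of LPM consists of at most $N$ atoms;*

*(ii) $V(\mathrm{LPM})=V(\bar f,T)$ for some $T\subseteq Y$ with $|T|\le N$.*

*Proof.* Let

$$\mathcal K_R:=\{\psi(\cdot,\lambda):\lambda\in M^+(Y),\ \lambda(Y)\le R\}.$$

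This set is bounded in every $C^k$ norm. Weak* compactness and the Arzelà–Ascoli theorem show that it is compact in $C^\infty(X)$.

Let $\mathcal G_R$ consist of the positive $h$ with $\langle\bar\mu,h\rangle<R$ for which all members of $h-\mathcal K_R$ are of finite type. For $h\in\mathcal G_R$, cover $h-\mathcal K_R$ by finitely many open neighbourhoods from Lemma 2.6. They also cover $h'-\mathcal K_R$ for all $h'$ near $h$. Thus $\mathcal G_R$ is open. Every dual feasible $\lambda$ for such an $h'$ has mass less than $R$, so Proposition 2.3 bounds $H(h')$ and $\alpha(h')$ uniformly.

Put $\mathcal G:=\bigcup_R\mathcal G_R$. Given a smooth $h_0>0$, choose $R>\langle\bar\mu,h_0\rangle$ and apply Lemma 2.5 to $h_0-\mathcal K_R$. This gives a member $h_0+v$ of $\mathcal G_R$ in every neighbourhood of $h_0$. ∎

## 3. An algorithm for LPM with measurable densities

In this section we assume that $H(h)$ and $\alpha(h)$ are finite, and we fix an integer $\Delta\ge H(h)+\alpha(h)$. We show that $\Delta$ can take the place of the number of variables in known sampling methods.

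To break ties, choose a sequence $(u_j)$ dense in the unit ball of $C(X)$, and put $\Theta(\mu):=\sum_j2^{-j}\langle\mu,u_j\rangle^2$. This function is strictly convex, and it is weak* continuous on bounded sets.

Let $\mathcal B$ be a finite family of constraints of the form $\psi(\mu,\cdot)\ge b_i$ on $S_i$, with $(b_i,S_i)$ as in Section 2. Together they define $\mathrm P(b,S)$, where $S=\bigcup S_i$ and $b(y)=\max\{b_i(y):y\in S_i\}$. Let $\mu_{\mathcal B}$ be the unique optimal solution that minimizes $\Theta$.

**LEMMA 3.1.** *There is a subfamily $\mathcal B_0$ with at most $\Delta$ members such that $\mu_{\mathcal B_0}=\mu_{\mathcal B}$.*

*Proof.* Take the extreme point $\lambda$ of Lemma 2.1, and let $Z$ be the zero set of $F_\lambda$. Choose a subfamily $\mathcal B_1$, with at most $H(h)$ members, that attains $b$ at every atom of $\lambda$. By (2), a measure that satisfies $\mathcal B_1$ and costs at most $V(b,S)$ is supported in $Z$.

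Those among these measures with $\Theta(\mu)<\Theta(\mu_{\mathcal B})$ form a convex set $C\subseteq\mathbb R^Z$. Each member of $\mathcal B$ defines a convex subset of $\mathbb R^Z$. The intersection of these subsets contains $\mu_{\mathcal B}$ and misses $C$. By Helly's theorem, at most $|Z|\le\alpha(h)$ of them already have an intersection that misses $C$. Add these members to $\mathcal B_1$. ∎

Step 1 below is the scenario method of Calafiore and Campi (2005) [4]. Steps 2–4 are the reweighting method of Clarkson (1995) [5]. Once Lemma 3.1 is available, the analysis follows theirs; see also [7].

**Algorithm:**

*Step 1:* Draw $y_1,\dots,y_n$ independently from $m$. Give weight 1 to each constraint $\psi(\mu,y_i)\ge f(y_i)$.

*Step 2:* Draw a family $\mathcal R$ of $6\Delta^2$ of these constraints, independently and with probabilities proportional to the weights. Compute $\mu_{\mathcal R}$.

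*Step 3:* If $\mu_{\mathcal R}$ satisfies all $n$ constraints, return $\mu_n:=\mu_{\mathcal R}$.

*Step 4:* If the violated constraints carry at most the fraction $1/(3\Delta)$ of the total weight, double their weights. Go to Step 2.

**THEOREM 3.2.** *Let $\Delta\ge H(h)+\alpha(h)$ be finite. For all bounded Borel densities satisfying (1), the following hold.*

*(i) The expected $m$-measure of the set on which $\mu_n$ violates the LPM constraint is at most $\Delta/(n+1)$.*

*(ii) The expected number of subproblems solved is at most $6\Delta\ln n+2$.*

*(iii) Along an infinite sample sequence, almost surely $\langle\mu_n,h\rangle\uparrow V(\mathrm{LPM})$.*

*Proof.* The returned measure is $\mu_{\mathcal B}$ for the full sampled family $\mathcal B$. It is a Borel function of the sample. Indeed, the optimal value is continuous in the pairs $(y_i,f(y_i))$, and the minimum of $\Theta$ on the optimal set is lower semicontinuous, so the solution map has a Borel graph.

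(i) Consider $n+1$ independent constraints with a common distribution. Deleting one outside the subfamily of Lemma 3.1 does not change the solution. So at most $\Delta$ of them are violated by the solution for the other $n$. By symmetry, the last one is violated with probability at most $\Delta/(n+1)$.

(ii) By the same argument, the expected fraction of weight violated in Step 2 is less than $1/(6\Delta)$. By Markov's inequality, each pass stops or doubles with probability at least $1/2$.

Fix $\mathcal B_0$ for the full family. If $\mu_{\mathcal R}$ satisfies $\mathcal B_0$, uniqueness gives $\mu_{\mathcal R}=\mu_{\mathcal B}$. So each doubling affects a member of $\mathcal B_0$. After $t$ doublings, comparison with the total weight gives $2^{t/\Delta}\le ne^{t/(3\Delta)}$. Hence $t\le3\Delta\ln n$, and (ii) follows.

(iii) Let $\Gamma$ be the support of the distribution of $(y,f(y))$. A measure is feasible exactly when $\psi(\mu,y)\ge s$ for all $(y,s)\in\Gamma$. Almost surely the sampled pairs lie in $\Gamma$ and are dense there. The values therefore increase and are at most $V(\mathrm{LPM})$. The $\mu_n$ are bounded because $h>0$, and each weak* cluster point is feasible. ∎

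The rate in (i) concerns feasibility; we claim no rate for the value. Steps 2–4 also apply when each constraint is one piece of a step function. Under the assumptions of this section, they solve the problem LPM–$T_n^*(f^*)$ of [19], which has $O(10^n)$ pieces, through an expected $O(n)$ subproblems with at most $6\Delta^2$ pieces each.

## 4. Examples

In this section $X=[0,1]$, $\bar\mu$ is the unit mass at $0$, and $\inf g^*>0$. Both kernels below equal 1 at $x=0$, so $\psi=\phi$.

All the examples of [19] have $\phi(x,y)=\cos2\pi xy$, $h(x)=1.5-x$ and $Y=[0,1]$. To treat them we need a count of zeros due to Logan (1983) [13]; see also [8, Section 5]. We include a proof of the form that we use.

**LEMMA 4.1.** *Let $\rho$ be a finite nonnegative measure on $[0,\infty)$ with $\tau:=\max\operatorname{supp}\rho\in(0,\infty)$. Let $n$ be the number of zeros of $G(x):=\int\cos tx\,d\rho(t)$ in $[0,1]$, counted with multiplicity. Then $n\le2\tau/\pi$. If equality holds and $n$ is even, then $\rho(\{0\})>0$.*

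*Proof.* Write $G(z)=\int e^{-itz}\,d\tilde\rho(t)$, where $\tilde\rho$ is the symmetrization of $\rho$. Then $G(is)>0$ and $|G(x+is)|\le G(is)$. The function $u(x,s):=\log|G(x+is)|$ is even in each variable.

As $s\to\infty$, the probability measures proportional to $e^{ts}d\tilde\rho(t)$ converge to the unit mass at $\tau$. Hence $G'/G\to-i\tau$ and $\partial_su\to\tau$, uniformly for $0\le x\le2$.

Apply Green's formula to $u$ and $2-x$ on $[0,2]\times[-R,R]$, and let $R\to\infty$. Zeros on the side $x=2$ give only integrable logarithmic singularities. We obtain

$$2\pi\sum_{\substack{G(z)=0\\0<\operatorname{Re}z<2}}(2-\operatorname{Re}z)+\int_{-\infty}^\infty\log\frac{G(is)}{|G(2+is)|}\,ds=4\tau .$$

The integrand is nonnegative, so $2\pi n\le4\tau$.

Suppose that equality holds with $n=2p$. Then all $n$ zeros are at $1$, and $|G(2)|=G(0)$. Hence $\cos2t$ is constant on $\operatorname{supp}\rho$, with value $\cos2\tau=1$. So $G$ is a polynomial of degree $p$ in $\cos\pi x$. Its zero of order $2p$ at $1$ forces $G=c(1+\cos\pi x)^p$ with $c>0$. Thus $\rho(\{0\})=\int_0^1G\,dx>0$. ∎

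**THEOREM 4.2.** *Let $Y=[0,\Omega]$, $\phi(x,y)=\cos2\pi xy$ and $h(x)=\beta-x$ with $\beta>1$. Let $p\ge1$ be an integer with $2p-1<4\Omega<2p+1$. Then*

$$\alpha(h)=p+1,\qquad2p+1\le H(h)\le2p+2,$$

*and $H(h)=2p+1$ if $\Omega\le p/2$. Some LPM with continuous densities has a unique optimal solution with $p+1$ atoms.*

*In particular, for the kernel and objective of [19, Section 4], $H(h)=5$ and $\alpha(h)=3$.*

*Proof.* We use the frequency variable $t=2\pi y$.

*Upper bounds.* Let $\lambda\in D$, $F:=F_\lambda$ and $\rho:=t^2\lambda$. Then $F''=\int\cos tx\,d\rho$ and $\rho(\{0\})=0$. If $\rho=0$, then $F$ has at most one zero, which is simple.

Otherwise, by Lemma 4.1, $F''$ has at most $2p$ zeros in $[0,1]$, and at most $2p-1$ if $\Omega\le p/2$. By Rolle's theorem, $F$ has at most $2p+2$ or $2p+1$ zeros, respectively, counted with multiplicity. Proposition 2.3 gives the upper bounds on $H(h)$.

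Since $F\ge0$ and $F'(0)=-1$, the point $0$ is not a zero. Interior zeros are at least double. So $p+2$ distinct zeros would have total multiplicity at least $2p+3$, and therefore $\alpha(h)\le p+1$.

*A zero of high order.* Put $t_j:=(j-\tfrac12)\pi$ for $j=1,\dots,p$. These frequencies lie in $(0,2\pi\Omega)$. Choose $c$ with $c\int_0^1\cos^{2p-1}(\pi x/2)\,dx=1$. By the binomial theorem, there are $w_j>0$ with

$$\sum_{j=1}^pw_jt_j^2\cos t_jx=c\cos^{2p-1}(\pi x/2).$$

Let $w_0:=\beta-1$ and $F^0:=h-w_0-\sum_{j\ge1} w_j\cos t_jx$. Then $F^0(1)=0$ and

$$(F^0)'(x)=-1+c\int_0^x\cos^{2p-1}(\pi s/2)\,ds.$$

Hence $F^0>0$ on $[0,1)$, and its zero at $1$ has order exactly $2p+1$.

*Splitting the frequencies.* Consider the $2p+1$ functions

$$1,\qquad\cos t_jx\,\cos\eta x,\qquad\sin t_jx\,\frac{\sin\eta x}{\eta}\qquad(j=1,\dots,p).\tag{5}$$

They are smooth and even in $\eta$. We claim that for $\eta=0$ their $2p$-jets at $1$ are independent. With $x=1+z$, a relation would read

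$$a+\sum b_j\sin t_jz+(1+z)\sum c_j\cos t_jz=O(z^{2p+1}).$$

The even part gives a Vandermonde system in $0,t_1^2,\dots,t_p^2$, so $a$ and all $c_j$ vanish. The odd part then gives $b_j=0$ in the same way.

For small $\eta$, a unique combination of (5) therefore has the same $2p$-jet as $h$ at $1$. Its coefficients are $w_0+O(\eta^2)$, $w_j+O(\eta^2)$ and $O(\eta^2)$. In terms of the functions

$$1,\qquad\cos(t_j\pm\eta)x\qquad(j=1,\dots,p),\tag{6}$$

its coefficients are $w_0+O(\eta^2)$ and $w_j/2+O(\eta)$. For small $\eta>0$ they are positive, and the frequencies are distinct points of $[0,2\pi\Omega]$.

*Splitting the zero.* Choose $\xi_1<\dots<\xi_p<1$ close to $1$. Interpolate $h$ by the functions (6) at the Hermite nodes $\xi_1,\xi_1,\dots,\xi_p,\xi_p,1$. Written with divided differences, this linear system is continuous in the nodes. So it remains nonsingular, with a positive solution. The solution defines a measure $\lambda$ with $2p+1$ atoms, and

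$$F_\lambda(x)=(1-x)\prod_{i=1}^p(x-\xi_i)^2\,q(x).$$

Here $-q$ is the divided difference of $F_\lambda$ at the nodes and $x$. Take first $\eta$ and then $1-\xi_1$ small. Then $q$ is uniformly close to the positive continuous function $F^0(x)/(1-x)^{2p+1}$. Thus $\lambda\in D$, and $F_\lambda$ has $p+1$ distinct zeros.

Suppose that $\lambda\pm\sigma\in D$. Then $\sigma$ is supported in $\operatorname{supp}\lambda$ and $|\phi(\cdot,\sigma)|\le F_\lambda$. So $\phi(\cdot,\sigma)$ solves the homogeneous interpolation problem, and $\sigma=0$. Hence $\lambda$ is extreme, and Proposition 2.2 gives both lower bounds.

Finally, let $\mu$ have unit mass at each zero of $F_\lambda$, and take $g^*=1$ and $f^*=\phi(\mu,\cdot)$. By (2), $\mu$ is optimal. Also by (2), any optimal $\mu'$ is supported in these zeros and agrees with $\mu$ on the functions (6). Those functions interpolate arbitrary values at the zeros, so $\mu'=\mu$. The case of [19] is $\Omega=1$, $p=2$. ∎

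Theorem 3.2 therefore applies to the examples of [19] with $\Delta=8$. Our last example shows that Theorem 2.7 has no analogue in $C^r$ for even $r\ge2$, even with an entire kernel.

**EXAMPLE 4.3.** *Let $Y=[0,1]$, $\phi(x,y)=e^{xy}$, and let $r\ge2$ be even. There is an open ball of positive functions in $C^r(X)$ in which $H(h)=\infty$ on a dense $G_\delta$ set.*

Let $\lambda_0$ be Lebesgue measure plus unit masses at $0,1/r,\dots,1$, and put $h_0:=\phi(\cdot,\lambda_0)$. Let

$$\mathcal L:=\prod_{j=0}^{r-1}\Big(\frac d{dx}-\frac jr\Big),$$

so that $\mathcal Le^x>0$. Take $h=h_0+v$ with $\|v\|_r$ small. Let $s_r$ be the minimum of $\mathcal Lv/\mathcal Le^x$ on $X$, attained at $\xi$. Choose $s_0,\dots,s_{r-1}$ so that

$$F:=v-\sum_{j=0}^rs_je^{jx/r}$$

has zero $(r-1)$-jet at $\xi$. Then $|s_j|\le C\|v\|_r<1$ for every $j$. Hence $F=h-\phi(\cdot,\lambda)$ for a measure $\lambda$ that dominates Lebesgue measure.

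We have $\mathcal LF\ge0$ and $\mathcal LF(\xi)=0$. Thus the whole $r$-jet of $F$ vanishes at $\xi$. Variation of constants gives

$$F(x)=\frac{r^{r-1}}{(r-1)!}\int_\xi^x\big(e^{(x-t)/r}-1\big)^{r-1}\mathcal LF(t)\,dt .$$

Since $r$ is even, $F\ge0$ on both sides of $\xi$.

Multiply $F$ by a rescaled cutoff that vanishes near $\xi$. Because the $r$-jet is zero, this gives functions $\tilde F\ge0$, arbitrarily close to $F$ in $C^r$, that vanish on an interval. Put $\tilde h:=\phi(\cdot,\lambda)+\tilde F$.

If $\lambda\pm\sigma$ are dual feasible for $\tilde h$, then the entire function $\phi(\cdot,\sigma)$ vanishes on that interval. All moments of $\sigma$ then vanish, so $\sigma=0$. Thus $\lambda$ is an extreme point with infinite support, and $H(\tilde h)=\infty$. Such objectives are therefore dense in a ball about $h_0$.

Finally, if $(1-\varepsilon)h\le h'\le(1+\varepsilon)h$, then replacing $h$ by $h'$ changes every value $V(b,S)$ by a factor between $1-\varepsilon$ and $1+\varepsilon$. The strict inequality in Proposition 2.2 survives for small $\varepsilon$. So each set $\{h:H(h)>k\}$ is open, and their intersection is a dense $G_\delta$ subset of the ball.

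## References

1. Bernard, P. and Contreras, G. (2008), A generic property of families of Lagrangian systems, *Ann. of Math.*, 167, 1099–1108.
2. Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer, Berlin.
3. Borwein, J.M. (1981), Direct theorems in semi-infinite convex programming, *Math. Programming*, 21, 301–318.
4. Calafiore, G. and Campi, M.C. (2005), Uncertain convex programs: randomized solutions and confidence levels, *Math. Programming*, 102, 25–46.
5. Clarkson, K.L. (1995), Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM*, 42, 488–499.
6. Fan, K. (1953), Minimax theorems, *Proc. Nat. Acad. Sci. USA*, 39, 42–47.
7. Gärtner, B. and Welzl, E. (2001), A simple sampling lemma: analysis and applications in geometric optimization, *Discrete Comput. Geom.*, 25, 569–590.
8. Gorbachev, D.V., Ivanov, V.I. and Tikhonov, S.Yu. (2019), Uncertainty principles for eventually constant sign bandlimited functions, arXiv:1904.11328.
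9. Henrion, D., Kružík, M. and Weis, S. (2026), Extreme points and faces in the moment problem, arXiv:2606.21391.
10. Karlin, S. and Studden, W.J. (1966), *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York.
11. Lai, H.C. and Wu, S.Y. (1992), Extremal points and optimal solutions for general capacity problems, *Math. Programming*, 54, 87–113.
12. Lai, H.C. and Wu, S.Y. (1994), Linear programming in measure spaces, *Optimization*, 29, 141–156.
13. Logan, B.F. (1983), Extremal problems for positive-definite bandlimited functions. III. The maximum number of zeros in an interval $[0,T]$, *SIAM J. Math. Anal.*, 14, 258–268.
14. Mohajerin Esfahani, P., Sutter, T., Kuhn, D. and Lygeros, J. (2018), From infinite to finite programs: explicit error bounds with applications to approximate dynamic programming, *SIAM J. Optim.*, 28, 1968–1998.
15. Morgenstern, D. (1954), Unendlich oft differenzierbare nicht-analytische Funktionen, *Math. Nachr.*, 12, 74.
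16. Polyanskiy, Y. and Wu, Y. (2020), Self-regularizing property of nonparametric maximum likelihood estimator in mixture models, arXiv:2008.08244.
17. Smith, J.G. (1971), The information capacity of amplitude- and variance-constrained scalar Gaussian channels, *Information and Control*, 18, 203–219.
18. Tougeron, J.-C. (1972), *Idéaux de fonctions différentiables*, Springer, Berlin.
19. Wen, C.F. and Wu, S.Y. (2004), Duality theorems and algorithms for linear programming in measure spaces, *J. Global Optim.*, 30, 207–233.
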